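# Sorting Out Lipschitz Approximation, One Point at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anil, Lucas and Grosse proved that norm-constrained networks which sort their units in pairs can approximate every 1-Lipschitz function on a compact set. Existing arguments first approximate the target by a two-level expression in maxima and minima, and then convert that expression into a network. We replace both stages with one short induction. Among three functions that each miss a different data point, two must miss on the same side, and sorting those two corrects both errors. Each new layer therefore fits one more point. This proves the theorem for every $L_p$ metric, with groups of size 2 and all weight norms exactly equal to 1.

---

Bounding the norm of each weight matrix is a direct way to certify the Lipschitz constant of a network, but it can severely restrict what the network computes. Under $\infty$-norm constraints, ReLU networks cannot even approximate the absolute value (Huster et al., 2018). Anil et al. (2019, Theorem 3) showed that this loss of expressive power disappears when the activation sorts pairs of units.

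Their proof has two parts. A lattice version of the Stone-Weierstrass theorem produces a maximum of minima close to the target. A construction which merges two networks of arbitrary depths then shows that this expression is a network. Later work makes the expression explicit, but it must still be built, verified and converted into layers.

We give a proof in which no such expression appears. An affine function can match a Lipschitz target at any two points. By the pigeonhole principle, if the units of one layer can match it at any $k\ge 2$ points, then sorting them in pairs gives units that match it at any $k+1$ points. We stop when one unit matches the target on a fine enough finite subset of the domain. The only outside facts we use are Hölder's inequality and the existence of such a subset.

## 2. Background

**Notation.** We fix $p\in[1,\infty]$ and let $q$ satisfy $1/p+1/q=1$. The first standard basis vector of $\mathbb R^n$ is $e_1$. For a matrix $W$ we write
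$$\|W\|_{p,\infty}=\sup_{\|x\|_p\le 1}\|Wx\|_\infty,\qquad \|W\|_\infty=\|W\|_{\infty,\infty}.$$

### 2.1. Lipschitz Functions

For a nonempty set $X\subset\mathbb R^n$, the space $C_L(X,\mathbb R)$ consists of the functions $f:X\to\mathbb R$ with $|f(x)-f(y)|\le\|x-y\|_p$ for all $x,y\in X$. Density always refers to the uniform norm on $X$.

### 2.2. Norm-Constrained Sorting Networks

GroupSort with groups of size 2 is called **MaxMin** (Anil et al., 2019; see also Chernodub & Nowicki, 2016). It splits a vector of even length into consecutive pairs and replaces each pair by its maximum and its minimum. The order of these two outputs will not matter.

A network with $L$ layers computes
$$z_1=W_1x+b_1,\qquad z_l=W_l\,\mathbf{MaxMin}(z_{l-1})+b_l\quad(2\le l\le L).$$
Its *outputs* are the coordinates of $z_L$, viewed as functions of $x$.

**Definition 1.** A network is *admissible* if $\|W_1\|_{p,\infty}=1$ and $\|W_l\|_\infty=1$ for all $l\ge2$. We write $\mathcal{LN}_p$ for the class of admissible networks with a single output.

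We use three standard facts, which are checked in Appendix A.

- **(F1)** If $v\in\mathbb R^n$ and $|t|\le\|v\|_p$, then $w\cdot v=t$ for some $w$ with $\|w\|_q\le1$.
- **(F2)** $\|W\|_{p,\infty}$ is the largest $q$-norm of a row of $W$, and $\|W\|_\infty$ is the largest 1-norm of a row.
- **(F3)** Every output of an admissible network is 1-Lipschitz. In particular, $\mathcal{LN}_p\subset C_L(X,\mathbb R)$.

## 3. Leave-One-Out Interpolation

Consider the absolute value on the points $-1,0,1$. Leave out each point in turn and draw the line through the other two.

| Point left out | Line through the others | At the omitted point, the line is |
|:-:|:-:|:-:|
| $-1$ | $x$ | too low |
| $0$ | $1$ | too high |
| $1$ | $-x$ | too low |

Two of the lines are too low, and their maximum $|x|$ is correct at all three points. The same thing happens for any target, because there are three errors and only two signs.

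**Definition 2.** Given a target $f:X\to\mathbb R$, a function $g$ *fits* a set $T\subset X$ if $g=f$ on $T$.

**Lemma 1.** *Let $a_1,a_2,a_3$ be distinct points of $T$, and suppose that $g_i$ fits $T\setminus\{a_i\}$ for $i=1,2,3$. Then for some $i\ne j$, either $\min(g_i,g_j)$ or $\max(g_i,g_j)$ fits $T$.*

*Proof.* On $T$, each $g_i$ differs from $f$ in at most one point, so either $g_i\ge f$ on $T$ or $g_i\le f$ on $T$. Two of the three, say $g_i$ and $g_j$, lie on the same side of $f$. At every point of $T$ at least one of them equals $f$, since $a_i\neq a_j$. Hence their minimum fits $T$ if they lie above $f$, and their maximum fits $T$ if they lie below. ∎

## 4. Related Work

**Universality of sorting networks.** Anil et al. (2019) adapt the lattice argument of Stone (1948) to Lipschitz functions. Cohen et al. (2019) use the resulting lemma to show that three layers suffice when whole layers are sorted. Tanielian et al. (2021) obtain size bounds for $p=2$ from a max-min representation of piecewise linear functions, which they evaluate with trees of comparisons. González-Sanz et al. (2026) prove approximation rates for Hölder targets. Universality under 2-norm constraints concerns a different class of networks, and was recently established with proximal maps by Goujon (2026) and Murari et al. (2026).

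**Explicit interpolants.** For every $p$, Neumayer et al. (2022, Proposition 2.2) interpolate Lipschitz data by $\min_i\max_j g_{ij}$, where $g_{ij}$ is an affine function through the $i$th and $j$th data points. A Euclidean interpolant of the same type appears in arXiv:2612.09358 (Appendix E.4.1). One can also start from the cones of McShane (1934), as Zhang et al. (2021) do for $L_\infty$-distance networks.

The shortest proof we can assemble from this literature applies such an interpolant to $N$ points and evaluates it with comparison trees. We keep its first and last steps, namely the affine functions through two points and the passage from a finite set to $X$. Table 1 shows what changes in between.

| Step | Anil et al. | Interpolant and trees | This paper |
|---|---|---|---|
| Compactness | Two nested open covers | One finite subset | One finite subset |
| From two points to many | A maximum of minima, bounded above and below | A minimum of maxima, bounded above and below | Two of three errors share a sign |
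| Building the network | Merge networks block-diagonally and equalize their depths | Run $N$ padded max-trees in parallel, then a min-tree | Repeat the rows of one matrix |

*Table 1. Three routes to the theorem. All three begin with affine functions through two points.*

**Leave-one-out arguments.** Induction by omitting one element at a time is familiar from Radon's (1921) proof of Helly's theorem. The closest precedent for our argument is due to Baker & Pixley (1975). They use a majority operation to pass from interpolation on pairs to interpolation on finite sets, which for real functions means taking the median of three leave-one-out interpolants. Lemma 1 is that step with the median reduced to a single comparison, and we do not claim the underlying interpolation principle as new. Our contribution is to carry out the step with one MaxMin layer, so that the induction itself builds the norm-constrained network. We are not aware of an earlier proof of the theorem along these lines.

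## 5. Universal Approximation of Lipschitz Functions

We now give the complete proof of Theorem 3 of Anil et al. (2019).

**Theorem 1 (Universal Approximation).** *Let $X$ be a closed and bounded subset of $\mathbb R^n$ with the $L_p$ metric. Then $\mathcal{LN}_p$ is dense in $C_L(X,\mathbb R)$.*

*Proof.* Fix $f\in C_L(X,\mathbb R)$ and $\epsilon>0$. Choose a finite set $S\subset X$ such that every point of $X$ is within $\epsilon/2$ of a point of $S$. We prove the following claim by induction on $k\ge2$.

> There is an admissible network such that each subset of $S$ with at most $k$ points is fitted by one of its outputs.

*Two points.* For each $a,b\in S$, (F1) gives $w$ with $\|w\|_q\le1$ and $w\cdot(b-a)=f(b)-f(a)$. The function $f(a)+w\cdot(x-a)$ fits $\{a,b\}$. Take the one-layer network whose outputs are all these functions together with $e_1\cdot x$. By (F2), the extra row makes $\|W_1\|_{p,\infty}$ exactly 1.

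*One more point.* Suppose that a network with outputs $g_1,\dots,g_m$ satisfies the claim for $k$. Repeat the rows and biases of its last layer so that this layer lists the pairs $(g_i,g_j)$ for all $1\le i,j\le m$. By (F2), its norm is unchanged. Now apply MaxMin, followed by the identity matrix. The new network is admissible, and its outputs are all the functions $\max(g_i,g_j)$ and $\min(g_i,g_j)$.

These include the old outputs (take $i=j$), so sets with at most $k$ points are still fitted. If $T\subset S$ has $k+1\ge3$ points, then for each $a\in T$ an old output fits $T\setminus\{a\}$. By Lemma 1, a new output fits $T$. This proves the claim.

*All of $X$.* Take $k=\max(|S|,3)$. Some output $g$ fits $S$, and the last weight matrix is the identity. Keeping only the row that gives $g$ shows that $g\in\mathcal{LN}_p$. By (F3), the difference $g-f$ is 2-Lipschitz on $X$. It vanishes on $S$, so $|g-f|\le\epsilon$ on $X$. ∎

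**Remark.** The extra output $e_1\cdot x$ is there only because the theorem asks for a norm equal to 1, rather than at most 1. For example, when $n=1$, no line of slope $\pm1$ takes the same value at two distinct points.

The layers added during the induction do not depend on the target, so one network can serve several targets at once. This gives the vector-valued result, which Anil et al. (2019, Observation 1) state for $p=\infty$.

**Observation 1.** *For $X$ as in Theorem 1, admissible networks with $d$ outputs are dense in the maps $X\to\mathbb R^d$ that are 1-Lipschitz from $L_p$ to $L_\infty$.*

Sorting all pairs keeps the proof short but makes the layers very wide. Although Theorem 1 places no limit on size, it is easy to keep only the pairs that are needed.

**Observation 2.** *For any $f\in C_L(X,\mathbb R)$, any set of $N\ge3$ points of $X$ is fitted by a network in $\mathcal{LN}_p$ with $N-1$ layers and at most $N^2$ units per layer.*

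Both observations are proved in Appendix B. Comparison trees achieve depth $O(\log N)$, so they remain the better choice when depth is the concern.

## 6. Conclusion

We derived the universality of norm-constrained GroupSort networks from two facts: an affine layer fits any two points, and each sorting layer fits one more. The second fact is an application of the pigeonhole principle. It replaces both the Stone-Weierstrass lemma and the merging of networks in the original proof, and it needs no interpolation formula.

## Appendix A. Standard Facts About Norms

**(F1)** If $v=0$, take $w=0$. Otherwise take $w=tu/\|v\|_p$, where $u$ satisfies $\|u\|_q=1$ and $u\cdot v=\|v\|_p$. Such a vector is given explicitly as follows.

- For $p=1$, let $u_i=\operatorname{sign}(v_i)$.
- For $1<p<\infty$, let $u_i=\operatorname{sign}(v_i)\,(|v_i|/\|v\|_p)^{p-1}$.
- For $p=\infty$, choose $j$ with $|v_j|$ largest, let $u_j=\operatorname{sign}(v_j)$, and set the other coordinates to 0.

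**(F2)** If $w_1,\dots,w_m$ are the rows of $W$, then
$$\|W\|_{p,\infty}=\max_i\ \sup_{\|x\|_p\le1}|w_i\cdot x|.$$
The supremum is at most $\|w_i\|_q$ by Hölder's inequality. It attains this value by (F1) with $p$ and $q$ exchanged. The case $p=\infty$ gives the statement about $\|W\|_\infty$.

**(F3)** Changing two numbers by at most $\delta$ each changes their maximum and minimum by at most $\delta$. Thus MaxMin is 1-Lipschitz from $L_\infty$ to $L_\infty$, as is every affine layer after the first. The first layer is 1-Lipschitz from $L_p$ to $L_\infty$, and the claim follows by composition.

## Appendix B. Extensions of the Construction

*Proof of Observation 1.* Each component of $f=(f_1,\dots,f_d)$ lies in $C_L(X,\mathbb R)$. Choose $S$ as in Theorem 1. In the first layer, include the two-point affine functions of every component, along with $e_1\cdot x$. The inductive step adds the same layer whichever component is the target, so the claim holds for all components in one network. At $k=\max(|S|,3)$, select for each component an output that agrees with it on $S$. The final matrix has standard basis vectors as rows, so its $\infty$-norm is 1. As before, the error in each component is at most $\epsilon$. ∎

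*Proof of Observation 2.* Call the points $s_1,\dots,s_N$. For $0\le k<i<j\le N$, put
$$T^k_{ij}=\{s_1,\dots,s_k\}\cup\{s_i,s_j\}.$$
We define functions $g^k_{ij}$ that fit these sets. Let $g^0_{ij}$ be the affine function used for $\{s_i,s_j\}$ in Theorem 1. For $k\ge1$, deleting $s_k$, $s_i$ or $s_j$ from $T^k_{ij}$ leaves $T^{k-1}_{ij}$, $T^{k-1}_{kj}$ or $T^{k-1}_{ki}$, respectively. By Lemma 1, we may take $g^k_{ij}$ to be the maximum or the minimum of two of the functions
$$g^{k-1}_{ij},\qquad g^{k-1}_{kj},\qquad g^{k-1}_{ki}.$$

For $1\le k\le N-2$, give layer $k$ one MaxMin group for each pair $(i,j)$ with $k<i<j\le N$, and use those two functions as its pre-activations. In the first layer these are affine functions whose weight vectors have $q$-norm at most 1. We add one group with both entries equal to $e_1\cdot x$, so that $\|W_1\|_{p,\infty}=1$. In later layers the pre-activations are activations of the preceding layer, so every weight row is a standard basis vector.

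Layer $N-1$ selects $g^{N-2}_{N-1,N}$, which fits all $N$ points. The network is admissible by (F2), and its widest layer has $(N-1)(N-2)+2\le N^2$ units. ∎
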